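# The Price of Solvency in Online Resource Allocation with Replenishable Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online resource allocation with replenishable budgets, resources reach the agent through an initial budget $\rho T$ and through a void action that restores at least $\beta$ units per round. The best known regret bound for this model depends on these parameters only through $\rho+\beta$. We ask what is lost when this sum is fixed and supply is moved from the initial budget to replenishment. For a known, smooth, non-degenerate request distribution, we prove that the optimal regret is
$$\Gamma\log T+\Lambda\log\min\{T,1/\rho\}+o(\log T),$$
uniformly over all such splits and for any fixed number of resources. The first term is the familiar cost of not seeing the future. The second is the cost of keeping the budget non-negative, and $\Lambda$ measures the energy needed to confine a Brownian motion to an orthant. We compute $\Lambda$ for one and two resources, and for a family of instances in every dimension. Removing the initial budget triples the optimal regret with one resource. It can multiply it by an arbitrarily large factor with two, and multiplies it by $m+2$ on a serial line with $m$ stocks.

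## 1 Introduction

In *Online Resource Allocation* (ORA), an agent sees $T$ requests one at a time and answers each with an action that earns a reward and uses resources. Chiefari, Stradi and Marchesi (2026) study a version in which actions may also restore resources. The agent starts with $\rho T$ units of each of $m$ resources, and a void action returns at least $\beta$ units of each. When $\beta$ is known, their algorithm has stochastic regret $O(m\sqrt T/(\rho+\beta))$.

This bound treats initial budget and replenishment as perfect substitutes, and so does the benchmark. Indeed, suppose we remove $\varepsilon T$ units from the initial budget and lower every consumption by $\varepsilon$. The margin $\rho+\beta$ does not change. Neither does the hindsight optimum, which constrains only total consumption.

The agent, however, must be *solvent*: its budget has to be non-negative after every round. Unlike the benchmark, it cannot borrow against later replenishment. This leads to our question:

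> *How much reward is lost when the same supply arrives as replenishment rather than as initial budget?*

We answer it up to $o(\log T)$ in the smooth non-degenerate regime, where classical ORA has logarithmic regret.

### 1.1 Original Contribution

Let $H$ be the Hessian of the dual function at its minimizer. Let $\Sigma$ be the covariance of consumption at the optimal prices, and put $\Gamma=\frac12\operatorname{tr}(H^{-1}\Sigma)$.

- **The price of solvency (Theorem 4.2).** Solvency adds $\Lambda\log\min\{T,1/\rho\}$ to the regret $\Gamma\log T$, where $\Lambda>0$ depends only on $H$ and $\Sigma$. Thus an initial budget $T^\theta$, with $0\le\theta<1$, gives regret $(\Gamma+(1-\theta)\Lambda+o(1))\log T$. There is no threshold at $\sqrt T$: even a budget far larger than all demand fluctuations leaves a first-order loss.
- **The value of the constant (Theorem 4.3).** For one resource, $\Lambda=2\Gamma$. For two, $\Lambda$ solves an explicit scalar equation. If $\Sigma=\kappa H$, then $\Lambda=\kappa p$, where $p$ is the exit exponent of Brownian motion from a cone.
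- **A benchmark that cannot borrow (Theorem 4.5).** For one resource and $\rho=0$, a solvent agent who knows the future still loses $\Gamma\log T$. Against this weaker benchmark the optimal regret is $2\Gamma\log T$, to leading order.

**Table 1.** Limit of the optimal regret divided by $\log T$.

| Instance | Fixed $\rho>0$ | $\rho=0$ |
|---|---|---|
| General | $\Gamma$ | $\Gamma+\Lambda$ |
| One resource, or diagonal $H$ | $\Gamma$ | $3\Gamma$ |
| $\Sigma=\kappa H$ | $\kappa m/2$ | $\kappa(m/2+p)$ |
| Serial line (Example 4.4) | $m/8$ | $m(m+2)/8$ |

Our algorithm uses the request distribution. The lower bound holds for all solvent algorithms, including those that learn it.

### 1.2 Technical Challenges

Replenishment may be a small part of the total supply and still make solvency costly. The budget is at risk both early on, before a reserve has formed, and late, when the reserve is being spent. We handle both risks by following one process, the remaining budget per remaining round. In a suitable clock, it is a controlled random walk that starts at $\rho\mathbf 1$ and must stay in the orthant for about one unit of time. The extra regret is the quadratic cost of the control.

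The passage to Brownian motion needs care, because the cost is spread over logarithmically many scales and the constraint must hold surely. Our algorithm tries to grow its reserve one scale at a time and retreats to a smaller scale after a failure. The lower bound proves a cost for each scale and shows that saving in advance cannot avoid it.

### 1.3 Related works

**Online Resource Allocation.** Dual methods attain $O(\sqrt T)$ regret without regularity assumptions (Balseiro, Lu and Mirrokni, 2023). For smooth non-degenerate inputs and a linear initial budget, the optimal order is $\log T$ (Lueker, 1998; Li and Ye, 2022; Bray, 2019). The term $\Gamma\log T$ is the re-solving loss familiar from that literature, and our contribution is the second term. We borrow the idea of tracking the budget per remaining round from re-solving analyses such as Jasin and Kumar (2012).

**Allocation with Replenishment.** The closest work is by Chen et al. (2026), who start from zero inventory and use a solvent benchmark. For unknown continuous non-degenerate distributions, they prove $O(\log^2T)$ regret by first accumulating and then spending a reserve. They report only the trivial lower bound in this regime. Our algorithm follows the same principle, and we determine its exact cost for every initial budget when the distribution is known. Kumar and Kleinberg (2022) study non-monotonic resources with finitely many arms, and Ao et al. (2024) study constraints on running average cost.

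**Random Walks in Cones.** We use the exit asymptotics of DeBlassie (1987) and Bañuelos and Smits (1997). When $\Sigma=\kappa H$ and $\rho=0$, our formula mirrors the excursion probability $T^{-p-m/2}$ of Denisov and Wachtel (2015). The limiting arguments follow the weak convergence method of Kushner and Dupuis (2001). Theorem 4.5 applies a fluctuation identity to a monotone dual problem, as Soloff, Guntuboyina and Pitman (2019) do for isotonic regression.

## 2 Preliminaries

Vector inequalities are coordinatewise, and $|\cdot|$ is the maximum norm. Fix a finite action set $\mathcal X$ with a void action $\varnothing$, and a margin $\nu\in(0,1)$. Requests $(f_t,c_t)$ are i.i.d. with law $\mathcal P$, where
$$f_t:\mathcal X\to[0,1],\qquad c_t:\mathcal X\to[-1,1-\nu]^m,\qquad f_t(\varnothing)=0,\qquad c_t(\varnothing)\le-\nu\mathbf 1 .$$
We call $c_t$ the *net consumption*.

Each $\rho\in[0,\nu]$ defines an instance with initial budget $\rho T$, consumption $b_t=c_t+\rho\mathbf 1$, and replenishment factor $\beta=\nu-\rho$. Every stochastic finite-action instance of Chiefari et al. has this form after a change of resource units. If the agent plays $x_1,x_2,\dots$, its budget after round $t$ is
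$$B_t=\rho(T-t)\mathbf 1-S_t,\qquad S_t=\sum_{j\le t}c_j(x_j).$$
An online algorithm, possibly randomized, is *solvent* if almost surely $B_t\ge0$ for all $t\le T$.

The benchmark is $\mathrm{OPT}_{\rm stoc}=\mathbb E\max\{\sum_tf_t(x_t):S_T\le0\}$, which does not depend on $\rho$. We study
$$R_T^*(\rho)=\inf\Big\{\mathrm{OPT}_{\rm stoc}-\mathbb E\sum_tf_t(x_t)\Big\},$$
where the infimum is over solvent algorithms that know $\mathcal P$, $\rho$ and $T$. Write $\ell=\log\min\{T,1/\rho\}$, with $1/0=\infty$.

### 2.1 Lagrangian Formulation

For $\lambda\in\mathbb R^m$, let
$$g_t(\lambda)=\max_{x}\{f_t(x)-\langle\lambda,c_t(x)\rangle\},\qquad g(\lambda)=\mathbb E g_t(\lambda),$$
and let $x_t^\lambda$ be a maximizer chosen by a fixed rule.

**Assumption 2.1.** There is $\lambda^*$ with positive coordinates such that $g$ is $C^2$ near $\lambda^*$ and $\nabla g(\lambda^*)=0$. The matrices $H=\nabla^2g(\lambda^*)$ and $\Sigma=\operatorname{Cov}c_t(x_t^{\lambda^*})$ are positive definite.

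In words, all resources are scarce and demand responds smoothly to prices. We make this assumption throughout, and set $g^*=g(\lambda^*)$ and $Q(u)=\frac12u^\top H^{-1}u$.

### 2.2 Budget per Remaining Round

For $t<T$, put
$$n_t=T-t,\qquad z_t=-S_t/n_t,\qquad r_t=B_t/n_t=\rho\mathbf 1+z_t .$$
Let $u_t$ and $\Sigma_t$ be the mean and covariance of $c_t(x_t)$ given the history $\mathcal F_{t-1}$. Define the *saving* $v_t=z_{t-1}-u_t$ and the noise $\xi_t=u_t-c_t(x_t)$. Then $z_0=0$ and
$$z_t-z_{t-1}=\frac{z_{t-1}-c_t(x_t)}{n_t}=\frac{v_t+\xi_t}{n_t}.\tag{1}$$
Ordinary re-solving corresponds to $v_t=0$.

### 2.3 Brownian Confinement

Let $W$ be a Brownian motion with covariance $\Sigma$ with respect to some filtration. For a progressively measurable drift $a$, put $X_s=W_s+\int_0^sa$. Define
$$J(L)=\inf\Big\{\mathbb E\int_0^{L^2}Q(a_s)\,ds\ :\ X_s\ge-\mathbf 1\text{ for all }s\le L^2\text{ a.s.}\Big\},\qquad \Lambda=\liminf_{L\to\infty}\frac{J(L)}{\log L}.$$
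We call the objective the *energy* of the drift.

The choice of filtration does not matter. Replacing $a_s$ by $\mathbb E[a_s\mid W]$ gives a drift adapted to $W$, preserves the constraint, and does not increase the energy. By Brownian scaling, the least energy needed to keep $X\ge-y\mathbf 1$ up to time $s$ is $J(\sqrt s/y)$.

## 3 Algorithm

The algorithm has a large parameter $L\ge20$ and a small parameter $\delta>0$. It uses two ingredients.

- For every small $u\in\mathbb R^m$, there is a price vector $\lambda(u)$ under which the mean net consumption is $u$ (Lemma A.1).
- A *plan* $\phi(s,W)$ is a nearly optimal drift that, with high probability, keeps $X$ above $-2\cdot\mathbf 1$ and ends above $4L\mathbf 1$ (Lemma A.3).

If $\rho>\delta$, we run the algorithm as if $\rho=\delta$. This only understates $B_t$, so we may assume $\rho\le\delta$.

**Algorithm 1: Re-solving with Precautionary Saving**

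1. Set $d\leftarrow\max\{\rho,1/T\}/4$ and $N_0\leftarrow\lceil8L/(\nu\delta)\rceil$.
2. Repeat the following *epoch*. Stop, even mid-epoch, after the first round $\sigma$ with $|z_\sigma|\ge\delta$ or $n_\sigma\le2N_0$.
   - Let $t_0$ be the last completed round and put $w=1/(n_{t_0}d)$.
   - If $w>\delta$, *pause*: play $\varnothing$ for $N_0$ rounds and set $d\leftarrow Ld$.
   - Otherwise run a *trial*, starting from $s=0$ and $W_0=0$. In each round $t$:
     - Set $h_t=1/(n_td)$, $v_t=h_t\phi(s,W)$ and $u_t=z_{t-1}-v_t$. Play $x_t^{\lambda(u_t)}$.
     - Extend $W$ linearly to time $s+h_t^2$, with increment $h_t\xi_t$. Set $s\leftarrow s+h_t^2$ and $X\leftarrow(z_t-z_{t_0})/d$.
     - End the trial if $s\ge L^2$ or $\min_iX_i\le-2$. If at that point $X\ge4L\mathbf 1$, the trial *succeeds* and $d\leftarrow Ld$. Otherwise it *fails* and $d\leftarrow d/4$.
3. For $t>\sigma$, play $x_t^{\lambda(z_\sigma)}$ if $B_{t-1}\ge\mathbf 1$, and $\varnothing$ otherwise.

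The scale $d$ records a guaranteed reserve: every trial starts with $r_{t_0}\ge4d\mathbf 1$. A trial risks at most three quarters of this reserve in an attempt to multiply it by $L$. A pause occurs when the reserve is too small, relative to one request, for a Brownian approximation. Step 3 uses the budget safeguard of Chiefari et al.

## 4 Theoretical results

We first relate regret to the energy of the savings. We then state the optimal regret, evaluate its constant, and turn to a solvent benchmark. Full proofs are in Appendix A.

### 4.1 From Regret to Energy

**Lemma 4.1.** For every online algorithm, solvent or not, and every stopping time $\sigma<T$,
$$\mathbb E\Big[\sum_{t\le\sigma}Q(u_t)+n_\sigma Q(z_\sigma)\Big]=\mathbb E\sum_{t\le\sigma}\Big[\Big(1+\frac1{n_t}\Big)Q(v_t)+\frac{\operatorname{tr}(H^{-1}\Sigma_t)}{2n_t}\Big].$$

The left side is the quadratic approximation of the regret. On the right, the trace terms add up to about $\Gamma\log T$, and the rest is the energy spent on saving.

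### 4.2 Optimal Regret

**Theorem 4.2.** As $T\to\infty$, uniformly over $\rho\in[0,\nu]$,
$$R_T^*(\rho)=\Gamma\log T+\Lambda\log\min\{T,1/\rho\}+o(\log T).$$

The idea is that, by (1), $r_t$ behaves like a controlled Brownian motion in the clock $\sum_tn_t^{-2}$. It starts at distance $\rho$ from the boundary and runs for a time of order one. Confining it therefore costs about $J(1/\rho)$. The cost saturates at $\rho=1/T$, the size of the first step.

### 4.3 Computing the Constant

Let $p=p(\Sigma)>0$ be the exponent for which $\mathbb P(W_s\ge-\mathbf 1\ \forall s\le t)$ is of order $t^{-p/2}$.

**Theorem 4.3.**

1. If $\kappa_-$ and $\kappa_+$ are the extreme eigenvalues of $H^{-1}\Sigma$, then $\kappa_-p\le\Lambda\le\kappa_+p$. In particular, $\Lambda=\kappa p$ when $\Sigma=\kappa H$.
2. If $H$ is diagonal, and in particular if $m=1$, then $\Lambda=2\Gamma$.
3. Let $m=2$ and $\varrho=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$. Then $\Lambda$ is the unique number for which the quadratic form $M=\Lambda H-\Sigma$ is positive on $\mathbb R^2_{\ge0}\setminus\{0\}$ and
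$$\int_0^\infty\frac{ds}{M_{11}+2M_{12}s+M_{22}s^2}=\frac{\arccos(-\varrho)}{\sqrt{\det\Sigma}}.$$

**Example 4.4.** Let $\zeta\in[-\frac12,\frac12]^m$ have mean zero and invertible covariance $V$. Let $U$ be independent and uniform on $[-\frac14,\frac14]$. Put $\nu=\frac12$ and $\lambda^*=\mathbf 1/(2m)$. Each request offers three pairs of reward and net consumption:
$$(0,-\nu\mathbf 1),\qquad(\tfrac12,0),\qquad(\tfrac12+\langle\lambda^*,\zeta\rangle+U,\ \zeta).$$
For small $h$,
$$g(\lambda^*+h)=\tfrac12+\mathbb E(U-\langle h,\zeta\rangle)^+=\tfrac9{16}+h^\top Vh.$$
Hence $H=2V$, $\Sigma=V/2$, $\Gamma=m/8$ and $\Lambda=p/4$.

For $m=2$, passing from a fixed $\rho>0$ to $\rho=0$ multiplies the regret by $1+\pi/\arccos(-\varrho)$. This factor diverges as $\varrho\to-1$, that is, when consuming one resource replenishes the other. The cross-constraint compensation discussed by Chiefari et al. thus carries a cost that no algorithm can avoid.

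For a *serial line*, take $\zeta=\frac12(e_j-e_{j+1})$, where $j$ is uniform on $\{0,\dots,m\}$ and $e_0=e_{m+1}=0$. Each request then offers to move material one stock down the line. Here $V$ is proportional to the covariance of the gaps between $m+1$ independent Brownian motions, so $p=m(m+1)/2$. This gives the last row of Table 1.

### 4.4 A Benchmark That Cannot Borrow

Let $m=1$ and $\rho=0$. Let $\mathrm{OPT}^{\rm sol}_T$ be the hindsight optimum subject to $S_t\le0$ for all $t\le T$. Let $\mathrm{LP}^{\rm sol}_T$ be its relaxation to mixtures of actions. Let $\mathrm{LP}_k$ be the relaxed optimum on the first $k$ requests, subject only to $S_k\le0$.

**Theorem 4.5.** Even without Assumption 2.1,
$$\mathbb E\,\mathrm{LP}^{\rm sol}_T=\sum_{k=1}^T\frac{\mathbb E\,\mathrm{LP}_k}{k}.$$
Under Assumption 2.1, $\mathrm{OPT}_{\rm stoc}-\mathbb E\,\mathrm{OPT}^{\rm sol}_T=(\Gamma+o(1))\log T$. Consequently, the optimal regret against $\mathbb E\,\mathrm{OPT}^{\rm sol}_T$ is $(2\Gamma+o(1))\log T$.

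So with one resource, losing foresight alone costs $\Gamma\log T$, and losing the initial budget alone costs the same. Losing both costs $3\Gamma\log T$.

## 5 Discussion and Open Problems

Initial budget and replenishment are interchangeable for the standard benchmark, but not for a solvent agent. In the smooth regime, the difference is governed by a single constant at all polynomial budget scales. Three questions remain open.

- **Learning.** What is the optimal constant when the agent must learn $\mathcal P$ while building its reserve?
- **Fixed splits.** For fixed $\rho>0$, our error term hides $\Lambda\log(1/\rho)$. Does that expression also describe the constant-order loss as $\rho\to0$?
- **Solvent hindsight with several resources.** The proof of Theorem 4.5 is one-dimensional, and we do not know the corresponding constant for general $H$ when $m\ge2$.

## Appendix A: Omitted Proofs and Lemmas

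Constants $C$ may change from line to line, but never depend on $T,\rho,L$ or $\delta$. The symbols $O(\cdot)$ and $o(\cdot)$ for $T\to\infty$ may depend on $L$ and $\delta$, but not on $\rho$. We use five known results.

**(F1) Martingale invariance principle** (Ethier and Kurtz, 1986, Theorem 7.1.4). Consider martingales with increments $h_t\xi_t$, where the $h_t$ are deterministic and the $\xi_t$ are uniformly bounded. Suppose that $\max_th_t\to0$ and that the conditional covariances of the $\xi_t$ tend uniformly to $\Sigma$. Then the linear interpolations in the clock $\sum h_t^2$ converge in law to $W$ on bounded intervals.

**(F2) Föllmer's formula** (see Lehec, 2013). The least value of $\mathbb E\int\frac12a^\top\Sigma^{-1}a$, over filtrations and drifts giving $X$ a prescribed law, is the relative entropy of that law with respect to the law of $W$. Hence its least value subject to $X\in A$ almost surely is $-\log\mathbb P(W\in A)$.

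**(F3) Exit from cones** (DeBlassie, 1987; Bañuelos and Smits, 1997; see Denisov and Wachtel, 2015, Section 1). The exponent $p$ exists. It equals $1$ for $m=1$, equals $\pi/\arccos(-\varrho)$ for $m=2$, and equals $m(m+1)/2$ for the gaps between $m+1$ independent Brownian motions.

**(F4) Kac's formula** (Kac, 1954). A random walk with $S_0=0$ and integrable i.i.d. steps satisfies $\mathbb E\max_{0\le k\le T}S_k=\sum_{k=1}^T\mathbb ES_k^+/k$.

**(F5) Prefix rounding** (Bárány and Grinberg, 1981). Suppose that each of a sequence of subsets of the unit ball of a $k$-dimensional normed space has $0$ in its convex hull. Then one can choose a vector from each set so that all partial sums have norm at most $2k$.

### A.1 Auxiliary Lemmas

Define the Lagrangian gap of an action and the conjugate cost by
$$\Delta_t(x)=g_t(\lambda^*)-f_t(x)+\langle\lambda^*,c_t(x)\rangle\in[0,C],\qquad D(u)=\sup_{\lambda\ge0}\{\langle\lambda^*-\lambda,u\rangle-g(\lambda)+g^*\}.$$
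Put $\bar\Delta_t=\mathbb E[\Delta_t(x_t)\mid\mathcal F_{t-1}]$.

**Lemma A.1.**

(a) $\bar\Delta_t\ge D(u_t)$, and $D(u)=(1+o(1))Q(u)$ as $u\to0$.

(b) For every small $u$ there is $\lambda(u)\ge0$ such that playing $x_t^{\lambda(u)}$ gives $u_t=u$ and $\bar\Delta_t=D(u)$.

(c) As $\bar\Delta_t\to0$, we have $u_t\to0$ and $\Sigma_t\to\Sigma$, uniformly over decision rules.

*Proof.* For every $\lambda$, comparing $x_t$ with a maximizer gives
$$\bar\Delta_t\ge\langle\lambda^*-\lambda,u_t\rangle-g(\lambda)+g^*,\tag{2}$$
with equality if $x_t=x_t^\lambda$.

The derivative of $g$ at $\lambda$ in direction $h$ is $\mathbb E\max\langle-h,c_t(x)\rangle$, where the maximum ranges over the maximizers at $\lambda$. Thus, wherever $g$ is differentiable, all maximizers almost surely have the same consumption, and $\nabla g(\lambda)=-\mathbb Ec_t(x_t^\lambda)$.

The inverse function theorem gives $\lambda(u)=\lambda^*-H^{-1}u+o(|u|)$ with $\nabla g(\lambda(u))=-u$. This point attains the supremum defining $D(u)$. Taylor expansion and (2) now prove (a) and (b).

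For (c), let $\omega$ be the least gap of an action whose consumption differs from $c_t(x_t^{\lambda^*})$. Since $\mathcal X$ is finite, $\omega>0$ almost surely. By Markov's inequality, the conditional probability that $c_t(x_t)\ne c_t(x_t^{\lambda^*})$ is at most $\mathbb P(\omega\le\varepsilon)+\bar\Delta_t/\varepsilon$ for every $\varepsilon>0$. Consumptions are bounded, so (c) follows. ∎

Define $\mathrm{Loss}=Tg^*-\mathbb E\sum_tf_t(x_t)$. For a stopping time $\sigma<T$, the definition of the gap gives
$$\mathrm{Loss}=\mathbb E\Big[\sum_{t\le\sigma}\bar\Delta_t+\mathrm{Tail}_\sigma\Big],\qquad \mathrm{Tail}_\sigma=\mathbb E\Big[\sum_{t>\sigma}\bar\Delta_t-\langle\lambda^*,S_T\rangle\,\Big|\,\mathcal F_\sigma\Big].\tag{3}$$
For a solvent algorithm, sum (2) over $t>\sigma$ with $\lambda\ge0$, use $S_T\le0$, and take the supremum over $\lambda$. This yields
$$\mathrm{Tail}_\sigma\ge n_\sigma D(z_\sigma).\tag{4}$$

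**Lemma A.2.** $0\le Tg^*-\mathrm{OPT}_{\rm stoc}\le C$. Hence regret and $\mathrm{Loss}$ differ by at most $C$.

*Proof.* The first inequality is weak duality. For the second we may assume that $T$ is large.

The relaxation to mixtures has value $\mathrm{LP}_T=\min_{\lambda\ge0}\sum_tg_t(\lambda)$. Mixing its solution with the all-void sequence, with weight $m/(\nu T)$, shows that tightening the constraint to $S_T\le-m\mathbf 1$ costs at most $m/\nu$. An optimal vertex of the tightened program mixes actions in at most $m$ rounds. Playing $\varnothing$ in those rounds gives a sequence with $S_T\le0$. So the hindsight optimum is at least $\mathrm{LP}_T-C$.

Put $Z=\sum_tc_t(x_t^{\lambda^*})$ and write
$$\sum_tg_t(\lambda^*+h)=\sum_tg_t(\lambda^*)-\langle h,Z\rangle+G(h).$$
Here $G$ is a sum of $T$ i.i.d. non-negative, convex, $C$-Lipschitz functions that vanish at $0$. There are $a_0,h_0>0$ with $\mathbb EG(h)\ge4a_0T\|h\|_2^2$ for $\|h\|_2\le h_0$.

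For fixed $h$ with $T^{-1/2}\le\|h\|_2\le h_0$, Chernoff's bound gives $\mathbb P(G(h)\le\frac12\mathbb EG(h))\le e^{-\sqrt T/C}$. Apply this on a $T^{-2}$-net of the annulus, and apply Hoeffding's inequality to $Z$. With probability $1-o(1/T)$, we get $G(h)\ge a_0T\|h\|_2^2$ on the whole annulus and $\|Z\|_2\le a_0Th_0$.

On this event, convexity gives $G(h)\ge\langle h,Z\rangle$ for $\|h\|_2\ge h_0$. Therefore
$$\sum_tg_t(\lambda^*)-\mathrm{LP}_T\le\frac{\|Z\|_2}{\sqrt T}+\frac{\|Z\|_2^2}{4a_0T}.$$
The right side has bounded expectation, and the left side is always at most $CT$. ∎

**Proof of Lemma 4.1.** Write $z=z_{t-1}$. By (1),
$$\mathbb E[n_tQ(z_t)\mid\mathcal F_{t-1}]=n_tQ(z)+z^\top H^{-1}v_t+\frac{Q(v_t)+\frac12\operatorname{tr}(H^{-1}\Sigma_t)}{n_t}.$$
Also $Q(u_t)=Q(z)-z^\top H^{-1}v_t+Q(v_t)$. Add the two equations, use $n_t+1=n_{t-1}$, and telescope up to $\sigma$. ∎

### A.2 Upper Bound in Theorem 4.2

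This subsection and the next use $0<\Lambda<\infty$. That follows from Theorem 4.3(1), whose proof is independent of them.

A *plan* is a drift of the form $\phi(s,W)=\phi_j(W_{s_0},\dots,W_{s_j})$ for $s\in[s_j,s_{j+1})$, where $0=s_0<\dots<s_k=L^2$ and the $\phi_j$ are bounded and continuous.

**Lemma A.3.** There is a plan with energy at most $\bar J:=(\sqrt{J(L)}+C)^2$ such that, with probability greater than $1-1/L$,
$$\min_{i,\ s\le L^2}X_{s,i}>-2\qquad\text{and}\qquad\min_iX_{L^2,i}>4L.\tag{5}$$

*Proof.* Take a feasible drift adapted to $W$ with energy at most $J(L)+1$. Add the constant drift $5\cdot\mathbf 1/L$, whose energy is $25Q(\mathbf 1)$. Now $X\ge-\mathbf 1$ and $X_{L^2}\ge(5L-1)\mathbf 1$ almost surely. The square root of the energy is a norm, which gives the energy bound.

Plans are dense among adapted drifts in $L^2(ds\times\mathbb P)$. By Cauchy–Schwarz, convergence of drifts in this space implies uniform convergence of $X$ in probability. A sufficiently close plan therefore works. ∎

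**Lemma A.4.** Fix $L$ and this plan. For sufficiently small $\delta$ and sufficiently large $T$:

(a) Algorithm 1 is solvent.

(b) Conditionally on the past, a trial fails with probability at most $1/L$, and the expectation of $\sum Q(v_t)$ over its rounds is at most $\bar J+1$.

(c) The expected number of epochs is at most $\ell/(\log L-1)+O(1)$, and the expected number of pauses is $O(1)$.

*Proof.* Take $\delta\le\min\{\nu/4,1/(8L^2)\}$.

(a) We show by induction that each epoch starts with $r_{t_0}\ge4d\mathbf 1$. The only exception is the first epoch when $\rho<1/T$, which is a pause because $w=4$. Since $r_{t_0}\le2\delta\mathbf 1$, every epoch then has $d\le\delta$.

In a pause, (1) shows that each round raises every coordinate of $r$ by at least $\nu/(2n_{t_0})$. The total increase is at least $4L/(\delta n_{t_0})\ge4Ld$, as required.

In a trial, put $h_{t_0}=w$. We have $h_t-h_{t-1}=d\,h_th_{t-1}\le dh_t^2$ and $h_t\le2h_{t-1}$. The clock is below $L^2$ before each round, so
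$$h_t\le2(w+L^2d)\le4L^2\delta.\tag{6}$$
Each step of $X$ thus has norm at most $2h_t\le1$. Hence $X\ge-3\cdot\mathbf 1$ and $r_t\ge d\mathbf 1$ throughout the trial. This restores the invariant after a failure, and after a success it holds by definition.

So $r_t\ge0$ for $t\le\sigma$. Step 3 preserves solvency because $b_t\le\mathbf 1$ and $b_t(\varnothing)\le0$.

(b) Condition on the start of a trial, so that the $h_t$ are deterministic. If the trial stops early, continue its noise for the analysis with independent copies of $-c_t(x_t^{\lambda^*})$, keeping the last step size.

As $\delta\to0$, (6) gives $h_t\to0$ and $u_t\to0$. Lemma A.1 then gives $\Sigma_t\to\Sigma$. These limits are uniform over starting states, so (F1) applies to $W$ along any sequence of them.

By (1), $X$ has increments $h_t^2\phi(s,W)+h_t\xi_t$. Hence $X$ and $\sum Q(v_t)$ differ from $W+\int\phi$ and $\int Q(\phi)$ by uniformly vanishing errors. The latter two are continuous functionals of $W$, and the second is bounded. Since the event (5) is open, the claims follow from Lemma A.3.

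(c) Let $K\le T$ be the number of epochs, and let $d_k,w_k$ be the values at the start of epoch $k$. Define $d_{K+1}$ by counting an interrupted epoch as a success, and put $w_{K+1}=0$. Let $\mathbb E_k$ denote expectation given the start of epoch $k$. By (b), on $\{k\le K\}$,
$$\mathbb E_k\log\frac{d_{k+1}}{d_k}\ge\log L-1,\qquad \mathbb E_kd_{k+1}\ge2d_k,\qquad \mathbb E_kw_{k+1}\le\frac{10}L(w_k+L^2d_k).$$
For the third inequality, a trial ending in round $t$ gives $w_{k+1}\le h_t/L$ on success and $w_{k+1}\le4h_t$ on failure, and we apply (6). A pause gives $w_{k+1}\le2w_k/L$.

Since $d_{K+1}\le L\delta$ and $d_1=e^{-\ell}/4$, summing the first inequality bounds $\mathbb EK$ as claimed. Summing the second gives $\mathbb E\sum_{k\le K}d_k\le L\delta$. Summing the third, with $w_1\le4$ and $L\ge20$, gives $\mathbb E\sum_{k\le K}w_k\le8+20L^2\delta$. Each pause has $w_k>\delta$, which completes the proof. ∎

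**Proof of the upper bound.** We first bound the loss in Step 3. Condition on $\mathcal F_\sigma$ and write $n,z,r$ for $n_\sigma,z_\sigma,r_\sigma$. By (1), $|z|\le2\delta$.

Let $F$ be the number of rounds in which the safeguard forces $\varnothing$. In the other rounds, $b_t(x_t)$ has conditional mean $r\ge0$. Let $M_t$ be the martingale that sums $b_t(x_t)-r$ over those rounds. Just before the last forced round, some resource $i$ has budget below $1$. At most $n-F$ rounds are unforced, so
$$1>nr_i-(n-F)r_i+\beta(F-1)-\max_t|M_t|\ge(r_i+\beta)(F-1)-\max_t|M_t|.$$
Since $r_i+\beta=\nu+z_i\ge\nu/2$, Doob's inequality gives $\mathbb EF\le C\sqrt n$. Unforced rounds have gap $D(z)$ and mean net consumption $z$, while $S_\sigma=-nz$. Therefore
$$\mathrm{Tail}_\sigma\le n_\sigma D(z_\sigma)+C\sqrt{n_\sigma}.$$

By Lemma A.1, we can take $\delta$ so small that $D\le(1+1/L)Q$ at $z_\sigma$ and at every $u_t$ used in a trial. We can also ensure $\frac12\operatorname{tr}(H^{-1}\Sigma_t)\le(1+1/L)\Gamma$ in trials.

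Let $I$ be the common value of the two sides of Lemma 4.1. Pauses occupy $O(1)$ rounds in expectation, and $n_t\ge L$ for $t\le\sigma$. Thus (3) and Lemma A.4 give
$$\mathrm{Loss}\le\Big(1+\frac1L\Big)I+C\,\mathbb E\sqrt{n_\sigma}+O(1),\qquad I\le\Big(1+\frac1L\Big)\Big(\Gamma\log T+\frac{\bar J+1}{\log L-1}\,\ell\Big)+O(1).$$
The stopping rule implies $n_\sigma\le2N_0+Cn_\sigma Q(z_\sigma)/\delta^2$. Hence $\mathbb En_\sigma=O(1+I)=O(\log T)$, and $\mathbb E\sqrt{n_\sigma}=O(\sqrt{\log T})$.

Finally, there are arbitrarily large $L$ for which $(\bar J+1)/(\log L-1)$ is arbitrarily close to $\Lambda$. Replacing $\rho$ by $\min\{\rho,\delta\}$ changes $\ell$ by $O(1)$. Lemma A.2 finishes the proof. ∎

### A.3 Lower Bound in Theorem 4.2

Consider any sequence of horizons $T\to\infty$, splits $\rho$, and solvent algorithms. We may assume $\mathrm{Loss}\le(\Gamma+\Lambda+1)\log T$, as otherwise there is nothing to prove.

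**Step 1: removing rounds with a large gap.** Put $N=\lceil\log^3T\rceil$ and $t^*=T-N^3$. Call round $t$ *costly* if $\bar\Delta_t>1/\log T$. This property is determined by $\mathcal F_{t-1}$. Let $\sigma$ be the first round $t$ at which one of the following holds: $t=t^*$, or $|z_t|\ge1/\log T$, or $N$ costly rounds have occurred.

By (1), $z_\sigma\to0$ uniformly. So (3), (4) and Lemma A.1 give
$$\mathrm{Loss}\ge\mathbb E\Big[\sum_{t\le\sigma}\bar\Delta_t+(1-o(1))\,n_\sigma Q(z_\sigma)\Big].\tag{7}$$
If $\sigma<t^*$, the quantity in brackets is at least $\log^2T$ for large $T$. Hence $\mathbb P(\sigma=t^*)\to1$.

Define a second algorithm that copies $x_t$ in the non-costly rounds $t\le\sigma$ and plays $x_t^{\lambda^*}$ otherwise. Mark its quantities with tildes. Its conditional gap is always at most $\min\{\bar\Delta_t,1/\log T\}$. By Lemma A.1, uniformly in $t$,
$$\tilde\Sigma_t\to\Sigma,\qquad Q(\tilde u_t)\le(1+o(1))\bar\Delta_t.$$
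For $t\le\sigma$ we have $|\tilde z_t-z_t|\le2N/n_t$. Since $n_\sigma\ge N^3$, it follows that $\sqrt{n_\sigma Q(\tilde z_\sigma)}\le\sqrt{n_\sigma Q(z_\sigma)}+o(1)$.

Now combine (7) with Lemma 4.1 for the second algorithm, and use $\sum_{t\le t^*}1/n_t\sim\log T$. We obtain
$$\mathrm{Loss}\ge\Gamma\log T+\mathcal E-o(\log T),\qquad\mathcal E:=\mathbb E\sum_{t\le\sigma}Q(\tilde v_t).\tag{8}$$
It remains to prove $\mathcal E\ge\Lambda\ell-o(\log T)$.

**Step 2: changing the clock.** Put $\tau_t=\sum_{j\le t}n_j^{-2}$, and note that $\tau_t\ge1/n_t-1/T$. Let $M(\cdot)$ interpolate $\sum_{j\le t}\tilde\xi_j/n_j$ linearly between the times $\tau_t$. On $(\tau_{t-1},\tau_t]$, put $a=n_t\tilde v_t\mathbb I\{t\le\sigma\}$. Define $Y=M+\int a$.

Then $\mathbb E\int Q(a)=\mathcal E$. Solvency of the original algorithm gives
$$Y(\tau_t)=\tilde z_t\ge-(\rho+2N/n_t)\mathbf 1\qquad(t\le\sigma).\tag{9}$$

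Fix $L\ge2$ and set $d_k=L^k\max\{\rho,N^2/T\}$. Let $K$ be the largest integer with $d_K\le N^{-2}$. Then
$$K\log L\ge\ell-O(\log\log T),\tag{10}$$
so we may assume $K\ge1$. Note that $d_K^2\le\tau_{t^*}$.

For $0\le k<K$, *block* $k$ is the clock interval $[d_k^2,d_{k+1}^2]$. Every round $t$ that overlaps it satisfies
$$\frac1{n_td_k}\le\frac{2(1/T+L^2d_k^2)}{d_k}\le\frac{2+2L^2}{N^2}.\tag{11}$$
Let $E_k$ be the energy of $a$ on block $k$, and let $E_{-1}$ be its energy on $[0,d_0^2]$. Put $y_k=|Y(d_k^2)|/d_k$.

**Step 3: the cost of one block.** Fix $0<\Lambda'<\Lambda$. Since $J\ge0$, there is $C'$ with $J(x)\ge\Lambda'\log x-C'$ for all $x>0$. We claim that, for large $T$ and all $0\le k<K$,
$$E_k+\Lambda'\,\mathbb Ey_k\ge\Lambda'\log L-C'-\Lambda'-1.\tag{12}$$

Suppose this fails along a sequence of pairs $(T,k)$. For $s\in[0,L^2-1]$, let $W_s$ and $U_s$ be the increments of $M/d_k$ and $\int a/d_k$ between times $d_k^2$ and $(1+s)d_k^2$. The energy of $\dot U$ is $E_k$.

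Both $E_k$ and $\mathbb Ey_k$ are bounded along the sequence. So $y_k$ is tight, and $U$ is tight by Cauchy–Schwarz and the Arzelà–Ascoli theorem. By (11) and (F1), $W$ converges to Brownian motion. Pass to a subsequence on which the triple converges in law, and denote the limit by $(y,U,W)$.

The hypotheses of (F1) hold uniformly after conditioning on any past. Hence the future increments of the limiting $W$ are independent of $y$ and of the joint past of $(U,W)$. By (9), (11) and $\mathbb P(\sigma=t^*)\to1$, the limit satisfies $W+U\ge-(1+y)\mathbf 1$ almost surely.

The functional $\int Q(\dot U)$, taken to be infinite unless $U$ is absolutely continuous, is lower semicontinuous under uniform convergence. Conditioning on $y$ and using Brownian scaling, we get
$$\liminf E_k\ge\mathbb EJ\Big(\frac{\sqrt{L^2-1}}{1+y}\Big)\ge\Lambda'(\log L-1-\mathbb Ey)-C'.$$
Since $\liminf\mathbb Ey_k\ge\mathbb Ey$, this is a contradiction, and (12) holds.

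**Step 4: summing over blocks.** We have $\mathbb E|M(d_k^2)|\le Cd_k$. Applying Cauchy–Schwarz to the drift on each earlier block gives
$$\mathbb Ey_k\le C+C\sum_{j=-1}^{k-1}L^{j+1-k}\sqrt{E_j},\qquad\text{so}\qquad\sum_{k=0}^{K-1}\mathbb Ey_k\le CK+C\sqrt{K\mathcal E}.$$
Summing (12) now yields
$$\mathcal E/K+C\sqrt{\mathcal E/K}\ge\Lambda'\log L-C,$$
where $C$ may depend on $\Lambda'$ but not on $L$. Hence $\mathcal E\ge(\Lambda'-C/\sqrt{\log L})\,K\log L$.

Use (10), then let $L\to\infty$ and $\Lambda'\uparrow\Lambda$. This gives $\mathcal E\ge\Lambda\ell-o(\log T)$. With (8) and Lemma A.2, the lower bound follows. It is uniform in $\rho$ because the sequence of splits was arbitrary. ∎

### A.4 Proof of Theorem 4.3

**(1)** The form $Q(a)$ lies between $\kappa_-$ and $\kappa_+$ times $\frac12a^\top\Sigma^{-1}a$. By (F2) and (F3), the confinement cost for the latter form is $p\log L+O(1)$ as $L\to\infty$.

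**(2)** For diagonal $H$, both the energy and the constraints separate over coordinates. By (F2) and (F3), coordinate $i$ costs $(\Sigma_{ii}/H_{ii})\log L+O(1)$. These coefficients sum to $2\Gamma$.

**(3)** We construct a barrier function and then verify that it gives the optimal cost.

*Construction.* Apply $\Sigma^{-1/2}$ and a rotation. The noise becomes standard, and the quadrant becomes the wedge of polar angles $[0,\gamma]$, where $\gamma=\arccos(-\varrho)$. Let $\hat H$ be the correspondingly rotated matrix $\Sigma^{-1/2}H\Sigma^{-1/2}$. The dual wedge consists of the angles in $I=[\gamma-\frac\pi2,\frac\pi2]$. Put $q(\omega)=e_\omega^\top\hat He_\omega$, where $e_\omega$ is the unit vector at angle $\omega$.

For $\vartheta>\max_I1/q$, the integral $\int_Id\omega/(\vartheta q(\omega)-1)$ decreases continuously and strictly from $\infty$ to $0$. The divergence holds because $q$ is Lipschitz. Let $\vartheta$ be the unique value at which the integral equals $\gamma$.

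Parametrize $e_\omega$ as the rotated direction of $\Sigma^{1/2}\lambda$, where $\lambda=(1,s)$. Then
$$q=\frac{\lambda^\top H\lambda}{\lambda^\top\Sigma\lambda},\qquad|d\omega|=\frac{\sqrt{\det\Sigma}}{\lambda^\top\Sigma\lambda}\,ds.$$
So $\vartheta$ is exactly the number described in the theorem.

Let $\omega(\theta)$ solve $\omega'=1-\vartheta q(\omega)$ with $\omega(0)=\pi/2$. By the choice of $\vartheta$, we have $\omega(\gamma)=\gamma-\pi/2$. Thus $\omega(\theta)-\theta$ decreases from $\pi/2$ to $-\pi/2$, with derivative $-\vartheta q<0$. In polar coordinates $(R,\theta)$, define
$$\psi=\vartheta\log R+\vartheta\int_{\gamma/2}^\theta\tan(\omega(s)-s)\,ds.$$
Direct differentiation gives
$$\nabla\psi=\frac{\vartheta\,e_\omega}{R\cos(\omega-\theta)},\qquad\operatorname{tr}\nabla^2\psi=-\frac{\vartheta^2q(\omega)}{R^2\cos^2(\omega-\theta)}=-\nabla\psi^\top\hat H\nabla\psi .$$

Return to the original coordinates. On the open quadrant, $\psi$ is smooth, and it is coordinatewise non-decreasing because $\omega\in I$. It satisfies $\psi(tx)=\psi(x)+\vartheta\log t$ and $\psi(x)\le\vartheta\log|x|+C$. It tends to $-\infty$ at the boundary, since the integrand has simple poles at $0$ and $\gamma$. By Itô's formula, if $dZ=a\,ds+dW$, then $\psi(Z)$ has drift
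$$\langle\nabla\psi,a\rangle-\tfrac12\nabla\psi^\top H\nabla\psi\le Q(a),\tag{13}$$
with equality for $a=H\nabla\psi$.

*Proof that $\Lambda\ge\vartheta$.* Take a feasible drift of energy $E$, and put $Z_s=(2+s/L)\mathbf 1+X_s$. Then $Z\ge\mathbf 1$ and $Z_{L^2}\ge L\mathbf 1$. The drift of $Z$ has energy at most $(\sqrt E+C)^2$. As $\psi(Z)$ is bounded below, (13), localization and Fatou's lemma give $\vartheta\log(L/2)\le(\sqrt E+C)^2$.

*Proof that $\Lambda\le\vartheta$.* Start at $Z_0=\mathbf 1$ and use $a=H\nabla\psi(Z)$. Stop at time $L^2$ or on leaving $\{\psi>-j,\ |Z|<j\}$, whichever comes first. Let $Z^{(j)}$ be the final position and $E_j$ the energy spent. Cauchy–Schwarz gives $\mathbb E|Z^{(j)}|\le CL(1+\sqrt{E_j})$. By (13) and Jensen's inequality,
$$E_j+\psi(\mathbf 1)=\mathbb E\psi(Z^{(j)})\le\mathbb E\psi(Z^{(j)})^+\le\vartheta\log\big(L(1+\sqrt{E_j})\big)+C.$$
Hence, for large $L$, we have $E_j\le\vartheta\log L+C\log\log L$ uniformly in $j$.

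The same inequalities bound $\mathbb E|Z^{(j)}|$ and $\mathbb E\psi(Z^{(j)})^-$ uniformly in $j$. By Markov's inequality, the probability of stopping before $L^2$ tends to zero as $j\to\infty$. The drift is therefore feasible, and $J(L)\le\vartheta\log L+C\log\log L$. ∎

### A.5 Proof of Theorem 4.5

**The identity.** Linear programming duality gives
$$\mathrm{LP}_T^{\rm sol}=\min_{\lambda_1\ge\dots\ge\lambda_T\ge0}\ \sum_tg_t(\lambda_t).$$
Put $S_k(\theta)=\sum_{t\le k}c_t(x_t^\theta)$ and $k(\theta)=\#\{t:\lambda_t>\theta\}$. Since $g_t'(\theta)=-c_t(x_t^\theta)$ for almost every $\theta$, the objective equals $\sum_tg_t(0)-\int_0^\infty S_{k(\theta)}(\theta)\,d\theta$.

Each $c_t(x_t^\theta)$ is non-increasing in $\theta$. It is negative for $\theta>1/\nu$, by comparison with $\varnothing$. So the smallest maximizer of $k\mapsto S_k(\theta)$ is non-increasing in $\theta$ and eventually zero, which makes it an admissible choice of $k(\theta)$. The same argument applies with a single multiplier. We obtain
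$$\mathrm{LP}_T^{\rm sol}=\sum_{t\le T}g_t(0)-\int_0^{1/\nu}\max_{0\le k\le T}S_k(\theta)\,d\theta,\qquad\mathrm{LP}_k=\sum_{t\le k}g_t(0)-\int_0^{1/\nu}S_k(\theta)^+d\theta .$$
Applying (F4) for each $\theta$ proves the identity.

**Asymptotics.** Since $\mathbb ES_k(\theta)=-kg'(\theta)$ almost everywhere,
$$kg^*-\mathbb E\,\mathrm{LP}_k=\int_0^{1/\nu}\Big(\mathbb E\big[S_k(\theta)^+\big]-\big(\mathbb ES_k(\theta)\big)^+\Big)d\theta .$$
Substitute $\theta=\lambda^*+y/\sqrt k$. By the central limit theorem and uniform integrability, the new integrand tends to $\mathbb E(Z-H|y|)^+$, where $Z\sim\mathcal N(0,\Sigma)$.

On $[0,1/\nu]$, convexity and Assumption 2.1 give $|g'(\theta)|\ge|\theta-\lambda^*|/C$. Hoeffding's inequality therefore bounds the new integrand by $Ce^{-y^2/C}$. By dominated convergence,
$$kg^*-\mathbb E\,\mathrm{LP}_k\to\int_{\mathbb R}\mathbb E(Z-H|y|)^+dy=\frac{\Sigma}{2H}=\Gamma .$$
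The identity now gives $Tg^*-\mathbb E\,\mathrm{LP}_T^{\rm sol}=(\Gamma+o(1))\log T$.

**Rounding.** It remains to show that $\mathrm{OPT}^{\rm sol}_T\ge\mathrm{LP}_T^{\rm sol}-C$. Start from an optimal fractional solution. In the first $k_0=\lceil16/\nu\rceil$ rounds, switch to an action of least consumption. This keeps the solution feasible, costs at most $k_0$, and gives $S_{k_0}\le-\nu k_0\le-16$.

Let $t_1$ be the first later round with $S_{t_1}>-8$, if there is one. Mix rounds $k_0+1,\dots,t_1$ with $\varnothing$, with weight $16/(\nu t_1)$. This costs at most $16/\nu$. It keeps $S_t\le-8$ for $k_0\le t<t_1$, and lowers $S_t$ by at least $8$ for $t\ge t_1$. Now $S_t\le-8$ for all $t\ge k_0$.

Finally, apply (F5) in the rounds after $k_0$ to the pairs of reward and consumption, centered at their mixtures. These vectors have maximum norm at most $2$, so rounding changes every partial sum by at most $8$. The resulting sequence is solvent and loses at most $8$ more reward. The remaining claims follow from Lemma A.2 and Theorems 4.2 and 4.3(2). ∎
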